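# Sharp Limits of Spectral Stability in Solvable High-Dimensional GANs with Noncommuting Second Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bond and Doğan decide whether perfect recovery is stable in a solvable GAN from the eigenvalues of a $2d\times2d$ Jacobian, with latent dimension $d$ fixed and ambient dimension $n\to\infty$. We determine, up to constant factors, when this test is guaranteed to describe stochastic training. For bounded moments and a fixed spectral gap, it is reliable if $d\le c\log n$, or if the commutator of the true and generator moments has norm at most $c/d$. One example shows that neither condition can be relaxed. At every point of the solvable interval, we construct well-conditioned moments with commutator $O(1/d)$ whose Jacobian has exactly the eigenvalues of the matched isotropic model. Once $d\ge C\log n$, training started at the true generator nevertheless loses a constant fraction of its subspace overlap in $O(n\log n)$ steps. It does not regain perfect recovery over a polynomially longer horizon.

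## 1 Introduction

The stability of adversarial training is usually assessed by linearizing at an equilibrium and locating eigenvalues. In the solvable GAN of Wang, Hu and Lu (2019) and Bond and Doğan (2024), this reduces to a small matrix computation, because finitely many overlaps obey a closed ODE as $n\to\infty$. Bond and Doğan (2026) carry out the computation for arbitrary true and generator second moments $\Lambda,\tilde\Lambda$. Perfect recovery is transversely stable exactly when an explicit matrix $J$ has its spectrum in the open left half-plane. Their simulations at $d=2$ also show some transient amplification inside the stable region.

We ask how far this criterion extends beyond fixed $d$. Sampling noise perturbs the overlaps by about $\sqrt{d/n}$, so the eigenvalues are informative only if that perturbation stays small until it decays. Commuting moments split $J$ into $2\times2$ blocks, which limits the amplification. One might expect similar behavior for almost commuting moments, since these are close to commuting ones uniformly in $d$. The expectation is correct for commutators below order $1/d$, and it fails at that order.

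The paper makes three contributions.

- *An isospectral example.* We solve an inverse problem for $J$ in closed form. The solution gives asymptotically commuting moments that the criterion cannot distinguish from matched ones, but for which stochastic training abandons the true subspace.
- *Matching guarantees.* We prove that the criterion is reliable below either of two thresholds, $d\asymp\log n$ and $\|[\Lambda,\tilde\Lambda]\|\asymp1/d$. The example attains both at once.
- *Irreversibility.* A dimension-free monotonicity inequality shows that the resulting error does not vanish when the transient ends.

**Notation.** We use $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The largest real part of an eigenvalue of $A$ is $\alpha(A)$. The symbol $(A;B)$ denotes vertical stacking, and $\operatorname{diag}$ sets off-diagonal entries to zero. Matrix $O(\cdot)$ terms refer to the operator norm. Constants may depend on the fixed parameters $\tau,\tilde\tau,\eta_T,\eta_G,\beta,\gamma,\lambda$ below, but never on $n$ or $d$.

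## 2 Related Work

**Solvable GANs and local stability.** The model, its ODE and the criterion studied here are from Bond and Doğan (2026). Wang, Hu and Lu (2019) had noted that perfect recovery is only marginally stable, and that simulations stop near it. For general gradient descent–ascent, Li et al. (2022) prove local bounds with a factor that can grow with dimension for defective Jacobians. Ghosh (2026) proposes pseudospectral diagnostics for neural network training. In our setting the nonlinearity and the noise are prescribed by the algorithm, and only two moment matrices can be chosen.

**Nonnormal amplification.** Exponential transient growth for Toeplitz matrices is classical (Reichel and Trefethen, 1992; Trefethen and Embree, 2005). It underlies noise-sustained convective instability (Deissler, 1985) and directional amplification in non-Hermitian lattices (Brunelli, Wanjura and Nunnenkamp, 2023). We borrow this mechanism. Our passage from linear growth to nonlinear escape follows the bootstrap method of Guo and Strauss (1995).

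**Almost commuting matrices.** Slowly tapered weighted shifts are standard examples of almost normal matrices (Berg, 1975). Kachkovskiy and Safarov (2016) bound the distance from an almost commuting pair to a commuting pair. Their theorem does not by itself transfer spectral stability, as our example shows. We combine it with log-determinant eigenvalue counting and an iteration of De Giorgi type. Our inverse construction uses the classical diagonalization of a sectorial matrix by congruence.

## 3 Problem Setup

### 3.1 Data model and updates

Let $U\in\mathbb R^{n\times d}$ have orthonormal columns. Step $k$ draws

$$
y_k=Uc_k+\sqrt{\eta_T}\,a_k,\qquad \tilde y_k=V_k\tilde c_k+\sqrt{\eta_G}\,\tilde a_k .
$$

The four input sequences are mutually independent and i.i.d., with $a_k,\tilde a_k\sim\mathcal N(0,I_n)$, $\mathbb E\,c_kc_k^\top=\Lambda$ and $\mathbb E\,\tilde c_k\tilde c_k^\top=\tilde\Lambda$. The generator and discriminator $V_k,W_k\in\mathbb R^{n\times d}$ follow stochastic gradient descent–ascent:

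$$
\begin{aligned}
\hat V&=V_k+\tfrac{\tilde\tau}{n}W_kW_k^\top\tilde y_k\tilde c_k^\top,
&V_{k+1}&=\hat V\operatorname{diag}(\hat V^\top\hat V)^{-1/2},\\
\hat W&=W_k+\tfrac{\tau}{n}(y_ky_k^\top-\tilde y_k\tilde y_k^\top)W_k,
&W_{k+1}&=\hat W(\hat W^\top\hat W)^{-1/2}.
\end{aligned}\tag{1}
$$

Put $\kappa=\tilde\tau/\tau$, $\mu=\tau(\eta_T^2+\eta_G^2)/2$ and $h=\tau/n$. We measure time by $t_k=kh$, which is $\tau$ times the time of Bond and Doğan.

### 3.2 Macroscopic ODE and spectral criterion

The overlaps are $P=U^\top V$, $S=V^\top V$, $Q=U^\top W$ and $R=V^\top W$. Write $M=(P;S;Q;R)$ and $G=\tilde\Lambda R$. The ODE $\dot M=\phi(M)$ is

$$
\begin{aligned}
\dot P&=\kappa(QG^\top+PL),&\dot S&=\kappa(RG^\top+GR^\top+SL+LS),\\
\dot Q&=\Lambda Q-PG+QH,&\dot R&=P^\top\Lambda Q-SG+RH+\kappa(G+LR),
\end{aligned}\tag{2}
$$

where

$$
L=-\operatorname{diag}(RG^\top),\qquad H=R^\top G-Q^\top\Lambda Q-H_0,\qquad
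H_0=\mu I+\tfrac\tau2\big(\eta_GR^\top G+\eta_TQ^\top\Lambda Q\big).
$$

Perfect recovery is the equilibrium $P=S=I$, $Q=R=0$. There the transverse variable $Y=(Q;R)$ has linearization $\dot Y=JY$, with

$$
J=\begin{pmatrix}\Lambda&-\tilde\Lambda\\ \Lambda&-(1-\kappa)\tilde\Lambda\end{pmatrix}-\mu I. \tag{3}
$$

The spectral criterion is $\alpha(J)<0$. For $\Lambda=\tilde\Lambda=\lambda I$ and $\kappa<1$, the eigenvalues of $J$ are $\zeta_0-\mu$ and $\bar\zeta_0-\mu$, where

$$
\zeta_0=\lambda\big(\kappa/2+i\sqrt{\kappa-\kappa^2/4}\big).
$$

The *solvable interval* is $\mu<\lambda<2\mu/\kappa$. Its lower end is the onset of learning, and its upper end is where the criterion fails. As in the source, subspace overlap is measured by $\operatorname{ov}(U,V)=d^{-1}\operatorname{tr}(PS^\dagger P^\top)$.

## 4 Training Dynamics with Growing Latent Dimension

### 4.1 Assumptions

- **(A.1)** The learning rates and noise levels are fixed, with $0<\kappa<1$ and $\mu>0$. The latent dimension satisfies $d\le n^{1/10}$.
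- **(A.2)** For a fixed $\beta$, both moments lie between $\beta^{-1}I$ and $\beta I$. The projections of $c_k$ and $\tilde c_k$ onto any unit vector have sub-Gaussian norm at most $\beta$.
- **(A.3)** Training starts from $V_0=U$ and a uniformly random orthonormal $W_0$, independent of the samples.

Assumption (A.2) covers Gaussian mixtures with bounded class means and covariances. Under (A.3) the generator is already exact, so the only question is whether training preserves it.

### 4.2 Validity of the criterion: main theorems

**Theorem 1 (Range of validity).** *Fix $\gamma>0$ and assume (A.1)–(A.3). There is $c>0$ with the following property. If $\alpha(J)\le-\gamma$ and*

$$
d\le c\log n\qquad\text{or}\qquad\|[\Lambda,\tilde\Lambda]\|\le c/d,
$$

*then, with probability $1-O(1/n)$,*

$$
\max_{k\le n^{6/5}}\|V_k-U\|_F\le n^{-1/10}.
$$

**Theorem 2 (Both thresholds are sharp).** *Fix parameters as in (A.1) and any $\lambda$ in the solvable interval. There is $C_1$ such that, for every $d\ge8$, some real symmetric $d\times d$ matrices $\Lambda,\tilde\Lambda$ satisfy:*

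1. *$\mu I\prec\Lambda\preceq C_1I$, $\ C_1^{-1}I\preceq\tilde\Lambda\preceq C_1I$, and $\|[\Lambda,\tilde\Lambda]\|\le C_1/d$;*
2. *$J$ has the same characteristic polynomial as in the matched model $\Lambda=\tilde\Lambda=\lambda I$. In particular, $\alpha(J)=\kappa\lambda/2-\mu<0$.*

*For these moments, under (A.1)–(A.3), there are $c,C>0$ such that the following holds whenever $d\ge C\log n$. For a deterministic step $k_*=\frac n{2\tau}\log\frac nd+O(n)$, with probability $1-O(1/d)$,*

$$
\operatorname{ov}(U,V_{k_*})\le1-c \tag{4}
$$

*and*

$$
\min_{O^\top O=I_d}\|V_k-UO\|_F\ge c\qquad\text{for all }k_*+n\le k\le n^{6/5}. \tag{5}
$$

Both theorems are proved in Appendix B.

### 4.3 Interpretation

Every true mode in Theorem 2 is learnable, the spectral gap is independent of $d$, and the moments commute asymptotically. By Theorem 1, the matched model with the same Jacobian eigenvalues keeps its generator. Hence no test based only on those eigenvalues can distinguish the two outcomes.

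This is consistent with the fixed-$d$ theory, but shows that its asymptotic regime can begin very late. For large $d$, the same pair of moments fails for every $n$ between $d^{10}$ and $e^{d/C}$. An ambient dimension $e^{\Theta(d)}$ is thus necessary and sufficient for a guarantee that covers all well-conditioned moments.

## 5 The Transverse Jacobian under Mismatch

The results of this section are proved in Appendix A.

### 5.1 Realizing a prescribed matrix

Despite its special form, (3) can contain any matrix whose imaginary part is positive definite.

**Proposition 3 (Realization).** *Let $N=N_1+iN_2\in\mathbb C^{m\times m}$, with $N_1,N_2$ Hermitian, $\|N\|\le b$ and $N_2\succeq b^{-1}I$. There are real positive definite moments of dimension $2m$ for which $J+\mu I$ is similar to*

$$
N\oplus N^*\oplus\bar N\oplus N^\top .
$$

*The moments, the similarity and their inverses have norm at most $C$, and $\|[\Lambda,\tilde\Lambda]\|\le C\|[N,N^*]\|$. Here $C$ depends only on $b$ and $\kappa$.*

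### 5.2 Isospectral amplification

We apply Proposition 3 to a conformal image of a tapered shift. The eigenvalues depend only on the value of the conformal map at the origin. For a time proportional to $d$, however, growth is governed by its boundary values. A straight vertical piece of boundary makes a positive fraction of all directions grow at the maximal rate, which is why the loss in (4) survives normalization by $d$.

**Proposition 4 (Amplification).** *For every $\lambda$ in the solvable interval and $d\ge8$, there are moments satisfying items 1 and 2 of Theorem 2 such that*

$$
\|e^{tJ}\|\le Ce^t\quad(t\ge0),\qquad \|e^{tJ}\|_F\ge c\sqrt d\,e^t\quad(0\le t\le cd). \tag{6}
$$

### 5.3 Upper bounds on amplification

**Proposition 5 (Decay).** *Suppose $\|\Lambda\|,\|\tilde\Lambda\|\le\beta$ and $\alpha(J)\le-\gamma$. Then, for all $t\geq0$:*

1. *$\|e^{tJ}\|\le C^de^{-\gamma t/2}$;*
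2. *if $\|[\Lambda,\tilde\Lambda]\|\le c/d$, then $\|e^{tJ}\|\le Ce^{-\gamma t/8}$.*

The worst-case amplification therefore changes from $O(1)$ to $e^{\Theta(d)}$ as $d\,\|[\Lambda,\tilde\Lambda]\|$ passes from a small constant to a large one.

## 6 Irreversibility of the Generator Error

We now show that the ODE cannot undo a macroscopic error. The overlaps orthogonal to $U$ are

$$
S_\perp=S-P^\top P,\qquad R_\perp=R-P^\top Q,\qquad
\Gamma=\begin{pmatrix}S_\perp&R_\perp\\R_\perp^\top&I-Q^\top Q\end{pmatrix}.
$$

Call a state *feasible* if $\operatorname{diag}S=I$ and $\Gamma\succeq0$. Every iterate of (1) is feasible. Substitution in (2) gives

$$
\dot\Gamma=F^\top\Gamma+\Gamma F+\begin{pmatrix}0&0\\0&2H_0\end{pmatrix},\qquad
F=\begin{pmatrix}\kappa L&-G\\ \kappa G^\top&H\end{pmatrix}. \tag{7}
$$

Since $H_0\succeq\mu I$ and $\dot S_{ii}=2\kappa L_{ii}(S_{ii}-1)$, the ODE also preserves feasibility. Define

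$$
D=\|PP^\top-I\|_F+\operatorname{tr}S_\perp,\qquad \sigma=\operatorname{tr}S_\perp-\|R_\perp\|_F^2 .
$$

The defect $D$ vanishes exactly when $V$ is an orthonormal basis of the true subspace. Feasibility gives $S_\perp\succeq R_\perp R_\perp^\top$, so $0\le\sigma\le D$. Also $\|S\|\le1+D$.

On feasible states with $\|S\|\le4$, the field $\phi$ is bounded and Lipschitz in operator norm, uniformly in $d$. Fix $0<s_0\le\min(\tau,1/3)$ so small that, along a feasible solution, $S$ moves by at most $1/8$ within time $3s_0$ of any state with $\|S\|\le3$.

**Proposition 6 (No return).** *Under the moment bounds in (A.2), there are $c_0,\theta_0\in(0,1)$ such that $\mathcal L=\sigma+c_0D$ satisfies*

$$
\mathcal L(s)\ge\min\{\mathcal L(0),\,c_0\theta_0\}\qquad(s_0\le s\le3s_0)
$$

*along every feasible solution of (2). Consequently $D(t)\ge c\min\{D(0),1\}$ for all $t\ge s_0$.*

We use an elementary interpolation bound. Let $g$ be a curve in a Euclidean space, defined on an interval of length $u\le1$, with $|g'''|\le K$. At either endpoint,

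$$
|g|+|g'|+|g''|\le C\big(u^{-5/2}\|g\|_{L^2}+Ku\big), \tag{8}
$$

with an absolute constant $C$. To see this, replace $g$ by its quadratic Taylor polynomial, at a cost of $Ku^3/6$, and use equivalence of norms on quadratics in each coordinate.

*Proof.* If $D(s)>\theta_0$, there is nothing to prove. Assume $D(s)\le\theta_0$, and write $o(1)$ for quantities that tend to zero with $\theta_0$, uniformly in $d$. On $[0,s]$ we have $\|S\|\le3$, so $M$ and its first three derivatives are bounded.

*Step 1: $Y$ is small.* For a unit vector $x$, solve $\dot w=-Fw$ with $w=(w_1;w_2)$ and $w(s)=(x;0)$. By (7), $\frac d{dt}w^\top\Gamma w\ge2\mu|w_2|^2$. Hence

$$
2\mu\int_0^s|w_2|^2\,dt\le x^\top S_\perp(s)x\le\theta_0 .
$$

By (8) with $u=\theta_0^{1/7}$, both $\dot w_2(s)$ and $\ddot w_2(s)$ are $o(1)$. At time $s$,

$$
\dot w_2=-\kappa R^\top\tilde\Lambda x,\qquad \ddot w_2=-\kappa Q^\top\Lambda P\tilde\Lambda x+O(\|R\|).
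$$

The matrices $\Lambda,\tilde\Lambda,P(s)$ have bounded inverses and $x$ is arbitrary, so $\|Y(s)\|=o(1)$.

By (2), $\|\dot Y\|\le C\|Y\|$ in both the operator and Frobenius norms, and $\|\dot P\|+\|\dot S\|\le C\|Y\|^2$. Thus $\|Y\|$, $\|S_\perp\|$ and $\|PP^\top-I\|$ are $o(1)$ throughout $[0,s]$. Moreover, $\|Y\|_F\le Cr$ there, where $r=\|Y(0)\|_F$.

*Step 2: $R_\perp$ controls $Y$.* By (7),

$$
\dot R_\perp=\kappa G(I-Q^\top Q)+\kappa LR_\perp-S_\perp G+R_\perp H .
$$

Together with $P^\top Q=R-R_\perp$, this gives $\|R_\perp(0)\|_F+\|\dot R_\perp(0)\|_F\ge cr$. Every term in the third derivative of $R_\perp$ contains a factor $Q$ or $R$, so that derivative has Frobenius norm at most $Cr$. Applying (8) with a small constant $u$ yields $\int_0^s\|R_\perp\|_F^2\,dt\ge cr^2$.

*Step 3: monotonicity.* We have $\sum_i|L_{ii}|\le\beta\|R\|_F^2$ and $H=-\mu I+o(1)$. Therefore

$$
\begin{aligned}
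\tfrac12\dot\sigma&=\kappa\operatorname{tr}(S_\perp L)+\big\langle R_\perp,\ \kappa GQ^\top Q-\kappa LR_\perp+S_\perp G-R_\perp H\big\rangle\\
&=\mu\|R_\perp\|_F^2+o(1)\,r^2 .
\end{aligned}
$$

For small $\theta_0$, it follows that $\sigma(s)-\sigma(0)\ge cr^2$. On the other hand, $\|\dot P\|_F+|\operatorname{tr}\dot S_\perp|\le Cr^2$, so $|D(s)-D(0)|\le Cr^2$. A small enough $c_0$ gives $\mathcal L(s)\ge\mathcal L(0)$. The last assertion follows by iteration, since $c_0D\le\mathcal L\le2D$. ∎

## 7 Discussion and Conclusion

The spectral criterion extends to latent dimension of order $\log n$ for arbitrary well-conditioned moments. It extends to polynomially large latent dimension when the commutator is at most a small multiple of $1/d$. Beyond both thresholds, it can certify a generator that stochastic training then degrades. In that range a sufficient test is the bound $\|e^{tJ}\|\le n^{1/10}e^{-\gamma t/8}$, which is the only stability input to the proof of Theorem 1.

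**Limitations.** The thresholds are determined only up to constants, and the exponents $1/10$ and $6/5$ are not optimized. The example is a worst case with a highly defective Jacobian, so it makes no prediction for random or image-derived moments. The loss at step $k_*$ is a constant fraction of the overlap, whereas the persistent bound (5) is a constant in unnormalized Frobenius distance.

## Appendix A Details of the Jacobian Analysis

**Proof of Proposition 3.** The function

$$
\rho(x)=x+\sqrt{(x^2+1-\kappa)/\kappa}
$$

is positive and analytic on $\mathbb R$, and satisfies $x^2+1=\kappa\big((\rho(x)-x)^2+1\big)$. Define

$$
\Xi=N_2^{-1/2}N_1N_2^{-1/2},\qquad T=\rho(\Xi)^{1/2}N_2^{1/2},\qquad
\Psi=(\Xi+iI)\rho(\Xi)^{-1},\qquad \Omega=I-\Psi .
$$

Then $N=T^*\Psi T$ and $\Psi^*\Psi=\kappa\,\Omega^*\Omega$. Both $T$ and $\Omega$ are bounded with bounded inverse; for $\Omega$, note that it is normal with imaginary part $-\rho(\Xi)^{-1}$.

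First take the complex Hermitian moments

$$
\Lambda=TT^*,\qquad\tilde\Lambda=\Omega\,TT^*\,\Omega^* . \tag{9}
$$

Put $B=T^*\Omega T$. Using $\Omega-(1-\kappa)\Omega^*\Omega=\Psi^*\Omega+\Psi^*\Psi=\Psi^*$, block multiplication gives

$$
\begin{pmatrix}T^*&0\\-T^*&T^*\Omega^*\end{pmatrix}(J+\mu I)
=\begin{pmatrix}N&-B\\0&N^*\end{pmatrix}
\begin{pmatrix}T^*&0\\-T^*&T^*\Omega^*\end{pmatrix}.
$$

Since $\|e^{isN}\|\le e^{-s/b}$ for $s\ge0$, the matrix

$$
X=-i\int_0^\infty e^{isN}Be^{-isN^*}ds
$$

is bounded and solves $NX-XN^*=B$. The change of variables $(x_1,x_2)\mapsto(x_1-Xx_2,x_2)$ removes the off-diagonal block. Thus $J+\mu I$ is boundedly similar to $N\oplus N^*$.

The moments (9) are built from $N_1,N_2$ by products and by analytic functions of Hermitian matrices whose spectra lie in fixed compact intervals. The Leibniz rule and Cauchy's integral formula therefore give, for every matrix $A$,

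$$
\|[A,\Lambda]\|+\|[A,\tilde\Lambda]\|\le C\big(\|[A,N_1]\|+\|[A,N_2]\|\big).
$$

Apply this with $A=N_1$, $A=N_2$, and then $A=\tilde\Lambda$. Since $[N,N^*]=-2i[N_1,N_2]$, the commutator bound follows.

Finally, write each moment entrywise as $A'+iA''$ and replace it by the real symmetric matrix $\left(\begin{smallmatrix}A'&-A''\\A''&A'\end{smallmatrix}\right)$. One fixed unitary turns each such matrix into the direct sum of the original and its complex conjugate. All bounds are preserved, and the summands $\bar N\oplus N^\top$ are added. ∎

**Proof of Proposition 4.** Let $m=\lfloor d/2\rfloor$. For a small $\varepsilon_0>0$, round the corners of the rectangle

$$
\operatorname{Re}\zeta_0-\varepsilon_0<\operatorname{Re}z<\mu+1,\qquad|\operatorname{Im}z-\operatorname{Im}\zeta_0|<\varepsilon_0
$$

to obtain a $C^\infty$ Jordan domain that contains $\zeta_0$ and retains a segment of the right side. Let $f=\sum_kf_kz^k$ map the unit disc conformally onto this domain, with $f(0)=\zeta_0$. A conformal map onto a $C^\infty$ Jordan domain extends to a smooth homeomorphism of the closures (Pommerenke, 1992, Chapter 3). Hence $\sum k|f_k|<\infty$, and $\operatorname{Re}f=\mu+1$ on an arc of normalized length $a>0$.

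Define a shift $\Sigma$ on $\mathbb C^m$ by $\Sigma e_m=0$ and

$$
\Sigma e_j=w_je_{j+1},\qquad w_j=\min\{1,\ 4j/m,\ 4(m-j)/m\}.
$$

It is a nilpotent contraction. The matrix $[\Sigma^*,\Sigma]$ is diagonal with entries $w_j^2-w_{j-1}^2$, so its norm is at most $8/m$. Set $N=f(\Sigma)$. Its only eigenvalue is $\zeta_0$, and the Leibniz rule gives

$$
\|[N,N^*]\|\le\frac8m\Big(\sum_k k|f_k|\Big)^2 .
$$

Von Neumann's inequality states that $\|g(\Sigma)\|\le\sup_{|z|<1}|g(z)|$ for analytic $g$. Apply it to $e^{\pm sf}$ and $e^{\pm isf}$, and differentiate at $s=0$. This shows that $N_1$ and $N_2$ obey the non-strict versions of the inequalities defining the rectangle. Proposition 3 therefore applies with $b$ independent of $m$.

Since $\rho$ is increasing on $[0,\infty)$, formula (9) also gives

$$
\Lambda\succeq(\operatorname{Im}\zeta_0-\varepsilon_0)\;\rho\!\left(\frac{\operatorname{Re}\zeta_0-\varepsilon_0}{\operatorname{Im}\zeta_0+\varepsilon_0}\right)I .
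$$

The scalar tends to $\lambda>\mu$ as $\varepsilon_0\to0$. Fix $\varepsilon_0$ so that it exceeds $\mu$. If $d$ is odd, append one coordinate on which both moments equal $\lambda$. Items 1 and 2 of Theorem 2 now hold.

For (6), let $g_t=e^{t(f-\mu-1)}=\sum_kg_{t,k}z^k$. Since $|g_t|\le1$, we have $\|e^{t(N-\mu I)}\|\le e^t$. Parseval's identity gives

$$
\sum_k|g_{t,k}|^2\ge a,\qquad\sum_kk^2|g_{t,k}|^2\le t^2\sup|f'|^2 .
$$

Hence $\sum_{k\le m/4}|g_{t,k}|^2\ge a/2$ for $t\le cm$. If $m/4\le j\le m/2$ and $k\le m/4$, then $\Sigma^ke_j=e_{j+k}$. At least $m/8$ columns of $g_t(\Sigma)$ therefore have squared norm at least $a/2$. The bounded similarity transfers both estimates to $J$. ∎

**Proof of Proposition 5.** Let $A$ be a $p\times p$ matrix with $\|A\|\le b$ and $\alpha(A)\le-\gamma$. The strictly triangular part of its Schur form has norm at most $2b$. Duhamel's expansion in that part terminates, which gives the bound of Van Loan (1977):

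$$
\|e^{tA}\|\le e^{-\gamma t}\sum_{j<p}\frac{(2bt)^j}{j!}\le(4b/\gamma)^{p-1}e^{-\gamma t/2}. \tag{10}
$$

This proves item 1.

For item 2, assume without loss of generality that $\gamma\le1$. Kachkovskiy and Safarov (2016) prove that any two Hermitian contractions $A,A'$ lie within $C\|[A,A']\|^{1/2}$, in operator norm, of a commuting Hermitian pair, with $C$ absolute. After a unitary change of basis, we can therefore write

$$
J=J'+E,\qquad J'=\bigoplus_{i=1}^dJ_i,\qquad\|E\|\le\varepsilon .
$$

Each $J_i$ is a real $2\times2$ matrix, and $\|J'\|\le b$ for a constant $b\ge1$. By the choice of $c$, we may take $\varepsilon>0$ with $\varepsilon^2d$ as small a constant as we wish. We will show that $\alpha(J')\le-\gamma/2$.

Put

$$
m(x)=\#\{i:\alpha(J_i)>x\},\qquad q(x)=\big(\varepsilon^2m(x)\big)^{1/8}.
$$

We claim that, for a large constant $C_0$,

$$
m(x+3s)\le C_0\,s^{-2}q(x)\,m(x)\quad\text{whenever }-\gamma\le x<x+3s\le0\text{ and }q(x)\le s/C_0 . \tag{11}
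$$

Write $m=m(x)$ and $q=q(x)$. We may assume $m\ge1$, so that $\varepsilon\le q^4$.

*Step 1: reduction to the counted blocks.* Label the $m$ counted blocks by $+$ and the others by $-$. On the half-plane $\operatorname{Re}z>x+s$, the $2\times2$ Schur forms give $\|(z-J'_-)^{-1}\|\le Cs^{-2}$. Since $\varepsilon\le(s/C_0)^4$, the matrix $z-J'_--E_{--}$ is invertible there too. Its Schur complement in $z-J$ is $z-J'_+-E(z)$, where

$$
E(z)=E_{++}+E_{+-}(z-J'_--E_{--})^{-1}E_{-+}
$$

is analytic and has norm at most $2\varepsilon$. Define

$$
\psi(z)=\log|\det(z-J'_+-E(z))|,\qquad\psi_0(z)=\log|\det(z-J'_+)| .
$$

The function $\psi$ is harmonic on the half-plane, because $J$ has no eigenvalue there.

For a suitable $C$, the harmonic function $2m\log(C|z+2|)-\psi(z)$ is nonnegative on the half-plane. It is $O(m)$ at $z=b+2$, where $\psi\ge0$. Harnack's inequality then gives $|\psi|\le Cm/s$ on the rectangle

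$$
\mathcal K=[x+2s,\ b+1]+i[-b-1,\ b+1].
$$

Also $\|\psi_0\|_{L^2(\mathcal K)}\le Cm$, since $\psi_0$ is a sum of $2m$ functions $\log|z-\zeta|$ with $|\zeta|\le b$.

*Step 2: the potentials agree outside a small set.* Let $\mathcal B$ consist of the points $z\in\mathcal K$ at which $2\varepsilon\|(z-J'_+)^{-1}\|>q$ or the inverse does not exist. On $\mathcal K\setminus\mathcal B$ we have $|\psi-\psi_0|\le4mq$.

On $\mathcal K$, each block satisfies $\|(z-J_i)^{-1}\|\le C/|\det(z-J_i)|$. Because $J_i$ is real, one of its eigenvalues is at distance at least $|\operatorname{Im}z|$ from $z$. Hence $\mathcal B$ is covered by the strip $|\operatorname{Im}z|\le q^2$ and by $2m$ discs of radius $C\varepsilon/q^3$. Its area is at most

$$
Cq^2+Cm\varepsilon^2q^{-6}\le Cq^2 .
$$

On $\mathcal B$, use the uniform bound for $\psi$ and Cauchy–Schwarz for $\psi_0$. Since $q\le s$,

$$
\int_{\mathcal K}|\psi-\psi_0|\le Cmq+Cmq^2/s\le Cmq .
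$$

*Step 3: counting eigenvalues.* Choose a smooth $\chi\ge0$ supported in $\mathcal K$, equal to one on $[x+3s,b]+i[-b,b]$, and with $|\Delta\chi|\le Cs^{-2}$. The distribution $\Delta\psi_0/2\pi$ is the eigenvalue counting measure of $J'_+$, while $\Delta\psi=0$. Thus

$$
2\pi\,m(x+3s)\le\int(\psi_0-\psi)\,\Delta\chi\le Cs^{-2}qm .
$$

This proves (11).

*Step 4: iteration.* Set $x_0=-\gamma$, $s_j=2^{-j}\gamma/12$ and $x_{j+1}=x_j+3s_j$, so that $x_j\uparrow-\gamma/2$. Let $q_0=(\varepsilon^2d)^{1/8}$, so $q(x_0)\le q_0$. If $q_0$ is small enough and $q(x_j)\le4^{-j}q_0$, then (11) applies and gives

$$
m(x_{j+1})\le C_0(12/\gamma)^2q_0\,m(x_j)\le4^{-8}m(x_j).
$$

Hence $q(x_{j+1})\le4^{-j-1}q_0$. By induction $m(x_j)\to0$, so $m(-\gamma/2)=0$.

Applying (10) to each block now gives $\|e^{tJ'}\|\le Ke^{-\gamma t/4}$ with $K=8b/\gamma$. Duhamel's formula and Grönwall's inequality give $\|e^{tJ}\|\le Ke^{(K\varepsilon-\gamma/4)t}$. Item 2 follows once $K\varepsilon\le\gamma/8$. ∎

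## Appendix B Proofs of the Main Theorems

Because $d$ grows and the time horizon diverges, we work directly with (1). Throughout, $n$ is large and $k\le n^{6/5}$. Set

$$
\ell=d+\log n,\qquad\delta=\sqrt{\ell/n}=O(n^{-0.45}),\qquad\omega=\ell\delta=O(n^{-0.35}).
$$

The sub-Gaussian and sub-exponential estimates used below are standard; see Vershynin (2018).

**Lemma 7 (One-step expansion).** *There are martingale differences $\xi_k$ such that, for all unit vectors $x,x'$, the conditional sub-exponential norm of $x^\top\xi_kx'$ is at most $C/n$. With probability $1-O(n^{-2})$, every step satisfies $\|S_{k+1}-S_k\|\le1/4$, and every step with $\|S_k\|\le4$ satisfies*

$$
M_{k+1}=M_k+h\phi(M_k)+\xi_k+O\big(h\omega(\|Y_k\|+\delta)\big). \tag{12}
$$

*Proof.* Drop the index $k$, and put $g=W^\top y$ and $\tilde g=W^\top\tilde y$. Outside an event of conditional probability $O(n^{-4})$, the following bounds hold:

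- the latent vectors, and the projections of $a,\tilde a$ onto the span of $U,V,W$, have norm $O(\sqrt\ell)$;
- the quantities $|a|^2-n$, $|\tilde a|^2-n$ and $a^\top\tilde a$ are $O(\sqrt{n\ell})$.

Assume these bounds at every step. Since $\|V\|\le\sqrt d$ always, they give $\|V_{k+1}-V\|\le Cd\ell/n$. Hence $\|S_{k+1}-S\|\le Cd^{3/2}\ell/n\le1/4$.

Now suppose $\|S\|\le4$. Define

$$
\hat L=-\operatorname{diag}(R\tilde g\tilde c^\top),\qquad
B=(1+\tfrac{\tau\eta_T}2)gg^\top-(1-\tfrac{\tau\eta_G}2)\tilde g\tilde g^\top,
$$

$$
\Delta_V=\kappa h(W\tilde g\tilde c^\top+V\hat L),\qquad
\Delta_W=h(yg^\top-\tilde y\tilde g^\top-WB).
$$

Expanding the two normalizations gives

$$
V_{k+1}=V+\Delta_V+O(\delta^4),\qquad(\hat W^\top\hat W)^{-1/2}=I-hB+O(\delta^3).
$$

The matrices $hB$, $\Delta_V$ and $[U,V,W]^\top(\hat W-W)$ are $O(\delta^2)$, and $\Delta_V=[V,W]\,O(\delta^2)$. In the overlaps, the $O(\delta^3)$ remainder is multiplied by $Q$, by $R$, or by an $O(\delta^2)$ matrix. Up to $O(\delta^3\|Y\|+\delta^4)$, the increment of $M$ is therefore

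$$
\big(U^\top\Delta_V;\ \ V^\top\Delta_V+\Delta_V^\top V;\ \ U^\top\Delta_W;\ \ V^\top\Delta_W+\Delta_V^\top W\big). \tag{13}
$$

This error has the form required in (12), since $\delta^3=O(h\omega)$.

Without any truncation, the conditional mean of (13) is exactly $h\phi(M)$. This follows from

$$
\mathbb E\,yg^\top=U\Lambda Q+\eta_TW,\quad
\mathbb E\,\tilde y\tilde g^\top=VG+\eta_GW,\quad
\mathbb E\,\tilde g\tilde c^\top=G^\top,\quad
\mathbb E B=(\eta_T-\eta_G)I-H .
$$

Let $\xi_k$ be (13) minus its conditional mean when $\|S_k\|\le4$, and zero otherwise. Apart from the terms containing $\hat L$, each bilinear form in (13) is $h$ times a bounded number of products of two sub-Gaussian variables. For the remaining terms, use

$$
x^\top\hat Lx'=-\sum_ix_ix_i'\,(R\tilde g)_i\,\tilde c_i,\qquad\sum_i|x_ix'_i|\le|x||x'| .
$$

This proves the sub-exponential bound. ∎

**Concentration.** Let $A_j$ be deterministic matrices with at most $4d$ rows. The martingale Bernstein inequality, applied on $1/4$-nets of the two unit spheres, gives

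$$
\Big\|\sum_jA_j\xi_j\Big\|\le\frac Cn\Big[\Big(\ell\sum_j\|A_j\|^2\Big)^{1/2}+\ell\max_j\|A_j\|\Big] \tag{14}
$$

with probability at least $1-n^{-4}$. We apply (14) to $O(n^{12/5})$ sums, so all applications hold together with probability $1-O(1/n)$. In particular,

$$
\Big\|\sum_{i\le j<k}\xi_j\Big\|\le C\delta\sqrt{1+t_k-t_i}\qquad\text{for all }i<k. \tag{15}
$$

Write $W_0=X(X^\top X)^{-1/2}$, with $X$ a standard Gaussian matrix. With probability $1-O(1/n)$, the singular values of $X$ lie in $[\sqrt n/2,2\sqrt n]$ and $\|Y_0\|\le C\delta$. We work on all these events.

**Comparison with the linear process.** Put $A=I+hJ$. Then $A^j=e^{t_jJ}(I+O(jh^2))$, so $\|A^j\|\le2\|e^{t_jJ}\|$. Define

$$
Y_k^{\rm lin}=A^kY_0+\sum_{j<k}A^{k-1-j}\xi_j^Y,\qquad
u_k=\|Y_k\|,\qquad v_k=\|P_k-I\|+\|S_k-I\|,
$$

where $\xi_j^Y$ is the $(Q;R)$ part of $\xi_j$. When $v_j\le1$, the $(P;S)$ part of $\phi(M_j)$ is $O(u_j^2)$, and its $(Q;R)$ part is $JY_j+O((v_j+u_j^2)u_j)$. If $v_j\le1$ for all $j<k$, then (12) and (15) give

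$$
v_k\le Ch\sum_{j<k}\big(u_j^2+\omega(u_j+\delta)\big)+C\delta\sqrt{1+t_k}, \tag{16}
$$

$$
\|Y_k-Y_k^{\rm lin}\|\le Ch\sum_{j<k}\|A^{k-1-j}\|\big((v_j+u_j^2+\omega)u_j+\omega\delta\big). \tag{17}
$$

**Proof of Theorem 1.** Under either hypothesis, Proposition 5 gives $\|e^{tJ}\|\le Ke^{-\gamma t/8}$ with $K=n^{1/10}$. By (14), $\|Y_k^{\rm lin}\|\le C_2K\delta$ for all $k$.

We show by induction that $u_k\le2C_2K\delta$ and $v_k=O(n^{-0.35})$. Since $t_k=O(n^{1/5})$ and $K\delta=O(n^{-0.35})$, the bounds at earlier steps and (16) give

$$
v_k\le C\big(n^{0.2-0.7}+n^{-0.45+0.1}\big)=O(n^{-0.35}).
$$

The right side of (17) is then $O(Kn^{-0.35})\cdot K\delta=o(K\delta)$, which closes the induction. Finally,

$$
\|V_k-U\|_F^2=2\operatorname{tr}(I-P_k)\le2dv_k=O(n^{-1/4}),
$$

which is at most $n^{-1/5}$ for large $n$. ∎

**Proof of Theorem 2.** Take the moments of Proposition 4. We may assume $d\ge\log n$, so that $\ell\le2d$. Let $\theta>0$ be a small constant, to be fixed in Step 3. Until then, no constant depends on $\theta$.

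*Step 1: the nonlinear error.* Put $\theta_k=\delta e^{t_k}$, and consider the steps with $\theta_k\le\theta$. For these steps $t_k\le\log n$. By (6) and (14), $\|Y_k^{\rm lin}\|\le C_2\theta_k$.

Suppose that $u_j\le2C_2\theta_j$ and $v_j\le1/2$ for all $j<k$. Summing the geometric series in (16), and then in (17), gives

$$
v_k\le C(\theta_k^2+\omega),\qquad\|Y_k-Y_k^{\rm lin}\|\le C(\theta_k^2+\omega\log n)\,\theta_k . \tag{18}
$$

For small $\theta$ and large $n$, this closes the induction. Hence (18) holds whenever $\theta_k\le\theta$.

*Step 2: the choice of $k_*$.* Let $E_+=(I;I)$ and $E_-=(-I,\ I)$, so that $Y_0=E_+Q_0$ and $E_-Y=R-Q$. By (3),

$$
E_-(J+\mu I)=(0,\ \kappa\tilde\Lambda),\qquad(J+\mu I)E_+=E_+(\Lambda-\tilde\Lambda)+(0;\kappa\tilde\Lambda).
$$

The square matrices $(E_-;E_-J)$ and $(E_+,\ JE_+)$ therefore have bounded inverses. For $\Phi(t)=E_-e^{tJ}E_+$,

$$
(E_-;E_-J)\,e^{tJ}\,(E_+,\ JE_+)=\begin{pmatrix}\Phi&\Phi'\\\Phi'&\Phi''\end{pmatrix}.
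$$

Set $T=\log(\theta/\delta)-1$. Since $d\ge C\log n$, the lower bound in (6) applies at time $T$ and gives

$$
\|\Phi(T)\|_F+\|\Phi'(T)\|_F+\|\Phi''(T)\|_F\ge c\sqrt d\,e^T .
$$

On $[T,T+1]$, the first three derivatives of $\Phi$ have Frobenius norm at most $C\sqrt d\,e^T$. By (8) with a small constant $u$, some $t\in[T,T+1/2]$ satisfies $\|\Phi(t)\|_F\ge c\sqrt d\,e^T$.

Let $k_*=\lceil t/h\rceil$ and $\Phi_*=E_-A^{k_*}E_+$. Then $k_*$ is deterministic, has the stated size, and satisfies

$$
\theta_{k_*}\le\theta,\qquad\|\Phi_*\|_F\ge c\sqrt d\,\theta/\delta .
$$

*Step 3: loss of overlap.* The random variable $\|\Phi_*U^\top X\|_F^2$ has mean $d\|\Phi_*\|_F^2$ and variance at most $2d\|\Phi_*\|_F^4$. By Chebyshev's inequality, with probability $1-O(1/d)$,

$$
\|\Phi_*Q_0\|_F\ge\tfrac14\sqrt{d/n}\,\|\Phi_*\|_F\ge c\theta\sqrt d .
$$

Later noise is unlikely to cancel this term. The matrix $\Phi_*Q_0/\|\Phi_*Q_0\|_F$ is determined at time zero and has nuclear norm at most $\sqrt d$. By Lemma 7, its inner product with $E_-\sum_{j<k_*}A^{k_*-1-j}\xi_j^Y$ has mean zero and variance at most

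$$
\frac{Cd}{n^2}\sum_{j<k_*}\|A^j\|^2\le C\theta^2 .
$$

A second use of Chebyshev's inequality gives $\|E_-Y_{k_*}^{\rm lin}\|_F\ge c\theta\sqrt d$ with probability $1-O(1/d)$.

Since $R_\perp=E_-Y+(I-P)^\top Q$, the estimates (18) imply that, at step $k_*$,

$$
\|R_\perp\|_F\ge\big(c-C\theta^2-C\omega\log n\big)\,\theta\sqrt d .
$$

Fix $\theta$ small. Then $\operatorname{tr}S_\perp\ge\|R_\perp\|_F^2\ge cd$. Because $\|S-I\|\le1/2$,

$$
1-\operatorname{ov}(U,V_{k_*})=d^{-1}\operatorname{tr}(S^{-1}S_\perp)\ge c .
$$

This proves (4). It also shows that $\mathcal L(M_{k_*})\ge c_0\theta_0$ for large $n$, where $c_0$ and $\theta_0$ denote, from here on, the constants of Proposition 6.

*Step 4: persistence.* Consider steps $i<k$ with $t_k-t_i\in[s_0,3s_0]$.

Suppose first that $\|S_i\|\le3$. By (12), (15) and the discrete Grönwall inequality, the iterates stay within $C\omega$ of the ODE solution started at $M_i$. In particular, $S$ moves by at most $1/4$, so the condition $\|S\|\le4$ needed for (12) persists. The function $\mathcal L$ is $Cd$-Lipschitz in operator norm on this region. Proposition 6 therefore gives

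$$
\mathcal L(M_k)\ge\min\{\mathcal L(M_i),\,c_0\theta_0\}-Cd\omega. \tag{19}
$$

Suppose instead that $\|S_i\|>3$. Either $\|S\|$ stays above $3$ until step $k$, or its first value at most $3$ is at least $11/4$. In the second case, the same comparison started at that step gives $\|S_k\|\ge5/2$. In both cases $D(M_k)\ge3/2$, so (19) holds again.

Now let $k_*+n\le k\le n^{6/5}$. Divide $[k_*,k]$ into $O(n^{1/5})$ such windows. The accumulated error in (19) is $O(n^{1/5}d\omega)=O(n^{-1/20})$. Hence $\mathcal L(M_k)\ge c_0\theta_0/2$, and so $D(M_k)\ge c_0\theta_0/4$.

Finally, if $\|V_k-UO\|_F=r\le1$ for an orthogonal $O$, then $\|P_kP_k^\top-I\|_F\le3r$ and $\operatorname{tr}S_\perp\le r^2$. Thus $D(M_k)\le4r$, and (5) follows. ∎

## References

- Berg, I. D. (1975). On approximation of normal operators by weighted shifts. *Michigan Math. J.* 21.
- Bond, A., Doğan, Z. (2024). Exploring the precise dynamics of single-layer GAN models: Leveraging multi-feature discriminators for high-dimensional subspace learning. *NeurIPS*. arXiv:2411.00498.
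- Bond, A., Doğan, Z. (2026). Solvable high-dimensional GAN dynamics under structured and mismatched second moments. arXiv:2606.27246.
- Brunelli, M., Wanjura, C. C., Nunnenkamp, A. (2023). Restoration of the non-Hermitian bulk-boundary correspondence via topological amplification. *SciPost Phys.* 15, 173.
- Deissler, R. J. (1985). Noise-sustained structure, intermittency, and the Ginzburg–Landau equation. *J. Stat. Phys.* 40.
- Ghosh, S. (2026). Non-normal spectral signatures of instability in neural network training dynamics. arXiv:2605.23476.
- Guo, Y., Strauss, W. A. (1995). Instability of periodic BGK equilibria. *Comm. Pure Appl. Math.* 48.
- Kachkovskiy, I., Safarov, Y. (2016). Distance to normal elements in C*-algebras of real rank zero. *J. Amer. Math. Soc.* 29.
- Li, H., Farnia, F., Das, S., Jadbabaie, A. (2022). On convergence of gradient descent ascent: A tight local analysis. *ICML*. arXiv:2207.00957.
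- Pommerenke, C. (1992). *Boundary Behaviour of Conformal Maps.* Springer.
- Reichel, L., Trefethen, L. N. (1992). Eigenvalues and pseudo-eigenvalues of Toeplitz matrices. *Linear Algebra Appl.* 162–164.
- Trefethen, L. N., Embree, M. (2005). *Spectra and Pseudospectra.* Princeton University Press.
- Van Loan, C. (1977). The sensitivity of the matrix exponential. *SIAM J. Numer. Anal.* 14.
- Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press.
- Wang, C., Hu, H., Lu, Y. M. (2019). A solvable high-dimensional model of GAN. *NeurIPS*. arXiv:1805.08349.
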